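# Finding Goldstein Stationary Points of DC Functions Deterministically at a Cost Logarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz with $f(0)-\inf f\le\Delta$. Suppose it is given as the average of a convex and a concave part with condition number $\kappa$, and put $N=(1+\Delta/(\delta\varepsilon))L^2/\varepsilon^2$. We show that a deterministic method in exact arithmetic finds a $(\delta,\varepsilon)$-Goldstein stationary point from $O(nN\log(n\kappa L/\varepsilon))$ values of the two parts. If Clarke gradients of $f$ are also available, $O(N\log(\kappa L/\varepsilon))$ calls suffice. For $\varepsilon\le L/6$, $100\delta\varepsilon\le\Delta\le L^2\delta/\varepsilon$ and suitably large $n$ and $\kappa$, we prove lower bounds for all deterministic methods. The second bound is then optimal up to a constant. The first is optimal up to a factor $O(\log^2(n\log\kappa))$, even for methods that also receive an arbitrary generalized gradient of each part.

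**Keywords:** DC function; Goldstein stationarity; oracle complexity; condition number

## 1. Introduction and Notation

Following Griewank and Walther [1], we write a DC function on $\mathbb R^n$ as

$$f=\tfrac12(\check f+\hat f)\qquad\text{with}\qquad \check f=f+r\ \text{ convex},\qquad \hat f=f-r\ \text{ concave},\tag{1}$$

and call the finite convex function $r$ the *radius*. It is shown in [1] that both parts, with a generalized gradient of each, can be propagated cheaply through a piecewise linear evaluation procedure. This is the information on which DCA [2] and DC bundle methods [3] operate.

Two concerns are raised in [1]. The parts may drift apart rapidly, and the authors expect that algorithms need a moderate condition number. Also, the average of the two gradients need not be a Clarke gradient of $f$, although the usual *oracle paradigm* assumes that one is at hand. We quantify both effects for deterministic methods. The first costs a logarithm of the condition number, and the second costs essentially a factor $n$.

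Norms are Euclidean, $\mathbb B$ is the unit ball and $\partial$ is the Clarke differential [4]. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### Conditioning of the Decomposition

Throughout, $f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and a scale $\delta>0$ is fixed. The decomposition has *condition number at most* $\kappa\ge2$ if

$$\|p-p'\|\le\kappa L\qquad\text{whenever } p\in\partial r(x),\ p'\in\partial r(x'),\ \|x-x'\|\le\delta .\tag{2}$$

In [1] conditioning is measured by $\kappa_0=\sup(|\check f|+|\hat f|)/|\check f+\hat f|$. If $\kappa_0$ is finite, the convex function $r\le\kappa_0|f|$ is $\kappa_0L$-Lipschitz, so (2) holds with $\kappa=2\kappa_0$. Our upper bounds therefore apply to both measures. The lower bounds refer to (2).

### Oracles and Stationarity

For $0<\varepsilon\le L$, a point $x$ is $(\delta,\varepsilon)$-*stationary* if the Goldstein differential [5]

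$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$$

contains a vector of norm at most $\varepsilon$. An algorithm knows $n,L,\Delta,\delta,\varepsilon,\kappa$, computes exactly, and queries one of three oracles.

- The *value oracle* returns $\check f(x)$ and $\hat f(x)$, or equivalently $f(x)$ and $r(x)$.
- The *DC oracle* returns these values and some $\check g\in\partial\check f(x)$ and $\hat g\in\partial\hat f(x)$.
- The *Clarke oracle* returns these values and some $g\in\partial f(x)$.

The algorithm has no control over which generalized gradients are returned. We abbreviate

$$N=\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\frac{L^2}{\varepsilon^2}.$$

Randomized methods need $N$ gradient evaluations up to a logarithmic factor, with no DC structure at all [6,7]. For the optimality of this rate see [8]. Deterministic methods admit no dimension-free bound on Lipschitz functions [9,10], and exponential lower bounds were obtained recently [11,12].

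Two deterministic results are closest to ours. Kong and Lewis [13] need no access to a decomposition. However, they require directional subgradients, and their bound grows linearly with a nonconvexity modulus, which they estimate by the Lipschitz constant of the concave part. For functions with $H$-Lipschitz gradient, Jordan et al. [9] obtain $O(N\log(H\delta/\varepsilon))$ by binary search. They show that a term of order $\log H$ is necessary, but not that it must multiply $N$.

Our results are as follows.

| Oracle | Upper bound | Lower bound |
|---|---|---|
| Clarke | $O(N\log(\kappa L/\varepsilon))$ | $c\,N\log\kappa$ |
| DC or value | $O(nN\log(n\kappa L/\varepsilon))$ | $c\,nN\max\{1,\ \log\kappa/\log^2(n\log\kappa)\}$ |

The upper bounds need no further assumptions. Both lower bounds assume

$$\varepsilon\le L/6,\qquad 100\,\delta\varepsilon\le\Delta\le L^2\delta/\varepsilon ,\tag{3}$$

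which includes the common normalization $L=\Delta=1$ with small $\delta=\varepsilon$. The first also requires $\kappa\ge(L/\varepsilon)^C$ and $n\ge CN\log\kappa$. The second requires $\kappa\ge n^C$ and $n\ge C(L/\varepsilon)^4\log(n\log\kappa)$.

Section 2 extracts generalized gradients from values of the radius, and Section 3 uses them in a descent method. Section 4 constructs a family of hard functions, from which Sections 5 and 6 derive the two lower bounds. Section 7 summarizes. Appendix A contains the convex geometry needed in Section 6.

## 2. Bisecting on the Radius

Fix $x$ and a unit vector $d$. For an interval $I$, let $f[I]$ and $r[I]$ be the difference quotients over $I$ of $t\mapsto f(x+td)$ and $t\mapsto r(x+td)$. The quantity

$$\mu(I)=r[I+|I|]-r[I-|I|]\ge0$$

compares the two neighboring intervals of the same length. It bounds the total size of the kinks of $f$ in $I$. Ordinary bisection follows the larger slope of $f$. We instead follow the smaller ratio of $\mu$ to the excess slope.

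**Lemma 1** (Directional derivatives from values). *Let $0<h\le\delta/3$ and $0<\eta\le L$. From $O(\log(\kappa L/\eta))$ calls to the value oracle one can compute a point $y\in[x,x+hd]$, a number $0<\varrho\le h/8$ and a number $v\ge f[0,h]-\eta$ such that*

$$|g^\top d-v|\le\eta\qquad\text{for all } g\in\partial f(y'),\quad \|y'-y\|\le\varrho .$$

**Proof.** Put $e(I)=f[I]-f[0,h]+\eta\le3L$. The initial interval $[0,h]$ has $e=\eta$, and $\mu\le\kappa L$ by (2).

Divide an interval $I$ with $e(I)>0$ into quarters $I_1,\dots,I_4$. Let $I_0$ and $I_5$ be the adjacent intervals of the same length as the quarters. By convexity of $r$,

$$\sum_{k=1}^4\mu(I_k)=r[I_5]+r[I_4]-r[I_1]-r[I_0]\le2\mu(I),\qquad \sum_{k=1}^4e(I_k)=4e(I).$$

Hence some quarter has $e(I_k)>0$ and $\mu(I_k)/e(I_k)\le\frac12\mu(I)/e(I)$. Finding it takes a constant number of calls. After $\lceil\log_2(3\kappa L^2/\eta^2)\rceil$ such steps we have an interval $I$ with $e(I)>0$ and $\mu(I)\le\eta$.

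Let $y$ be the point corresponding to the center of $I$, let $\ell=|I|/2$, and define

$$D(y')=\frac{f(y'+\ell d)-f(y'-\ell d)}{2\ell},\qquad S(y')=\frac{r(y'+\ell d)-2r(y')+r(y'-\ell d)}{\ell}.$$

Then $v=D(y)=f[I]$ satisfies $v\ge f[0,h]-\eta$, and $S(y)\le\mu(I)\le\eta$.

Every $g\in\partial f(y')$ has the form $\frac12(\check g+\hat g)$ with $\check g\in\partial\check f(y')$ and $\hat g\in\partial\hat f(y')$. Each of $\check g^\top d$ and $\hat g^\top d$ lies between the backward and forward difference quotients of its part. Therefore $|g^\top d-D(y')|\le S(y')/2$.

Finally, $D$ is $(L/\ell)$-Lipschitz. Integrating (2) along the segment from $y$ to $y'$ shows that $S$ is $(2\kappa L/\ell)$-Lipschitz. The assertion follows with $\varrho=\ell\eta/(4\kappa L)$. ∎

The estimate holds on a whole ball, so further directions can be treated inside that ball without losing it. This nesting of scales is a finite analogue of lexicographic differentiation [14].

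**Corollary 1** (Certified gradients). *Let $h=\delta/3$ and $0<\eta\le L$. One can compute $v\in\mathbb R^n$ with*

$$\operatorname{dist}(v,\partial_\delta f(x))\le\eta,\qquad v^\top d\ge f[0,h]-2\eta\tag{4}$$

*from $O(\log(\kappa L/\eta))$ calls to the Clarke oracle, or from $O(n\log(n\kappa L/\eta))$ calls to the value oracle.*

**Proof.** With the Clarke oracle, take any $v\in\partial f(y)$ at the point $y$ of Lemma 1.

With the value oracle, extend $d=d_1$ to an orthonormal basis. Apply Lemma 1 with accuracy $\eta/\sqrt n$ to $d_1,\dots,d_n$ in turn, obtaining $y_i,\varrho_i,v_i$. For $i>1$, start at $y_{i-1}$ with step length $\varrho_{i-1}/2$. The balls $y_i+\varrho_i\mathbb B$ are nested and lie in $x+\delta\mathbb B$. Hence $v=\sum_iv_id_i$ is within $\eta$ of every element of $\partial f(y_n)$, and $v^\top d=v_1$. ∎

## 3. Exploiting the Radius in a Descent Method

The outer iteration is the standard one from [5–7]. Let $G(x,d)$ be the vector of Corollary 1 for $\eta=\varepsilon/16$, and let $h=\delta/3$.

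**Algorithm 1** (Descent with radius bisection)

1. Set $x=0$.
2. Set $v=G(x,d)$ for an arbitrary unit vector $d$.
3. If $\|v\|\le\varepsilon/2$, return $x$. Otherwise set $d=-v/\|v\|$.
4. If $f(x+hd)\le f(x)-h\|v\|/4$, replace $x$ by $x+hd$ and go to 2.
5. Compute $v'=G(x,d)$, replace $v$ by the shortest vector in $[v,v']$ and go to 3.

**Theorem 1** (Logarithmic dependence on the conditioning). *Algorithm 1 returns a $(\delta,\varepsilon)$-stationary point. It needs $O(N\log(\kappa L/\varepsilon))$ calls to the Clarke oracle, or $O(nN\log(n\kappa L/\varepsilon))$ calls to the value oracle.*

**Proof.** The vector $v$ always lies within $\varepsilon/16$ of the convex set $\partial_\delta f(x)$. This proves correctness and gives $\|v\|,\|v'\|\le2L$. Each move in step 4 lowers $f$ by at least $\delta\varepsilon/24$, so there are at most $24\Delta/(\delta\varepsilon)$ moves.

In step 5, (4) gives $v'^\top d\ge-\|v\|/4-\varepsilon/8\ge-\|v\|/2$, that is, $v'^\top v\le\|v\|^2/2$. With $\lambda=\|v\|^2/(32L^2)$ we get

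$$\|v+\lambda(v'-v)\|^2\le(1-\lambda)\|v\|^2+16L^2\lambda^2=\|v\|^2-\frac{\|v\|^4}{64L^2}.$$

So $\|v\|^{-2}$ grows by at least $1/(64L^2)$, and step 5 occurs $O(L^2/\varepsilon^2)$ times at each $x$. Now apply Corollary 1. ∎

Consider an evaluation procedure of depth $\nu$. Suppose each operation is an absolute value or an affine combination whose linear coefficients have absolute sum at most $\Gamma\ge2$. The rules of [1, Lemma 1] assign the radius $\sum_i|c_i|r_{u_i}$ to $\sum_ic_iu_i$, and the radius $|u|+2r_u$ to $|u|$. The sum of the Lipschitz constants of a variable and its radius thus grows by at most a factor $\Gamma$ per level. We may take $L\le\Gamma^\nu$ and $\kappa L=2\Gamma^\nu$.

**Corollary 2** (Abs-linear procedures). *For such a procedure, $O(nN\log(2n\Gamma^\nu/\varepsilon))$ evaluations of the propagated pair $(f,r)$ suffice.*

Exponential growth of the radius thus enters the count only linearly in the depth. A deterministic method that instead modifies the procedure by smoothing is given in [9].

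## 4. Hiding Descent Directions in a Chain

Both lower bounds use a resisting oracle [15] and a chain whose coordinates are revealed one at a time, in the spirit of [16]. Assume (3) and put

$$m=\Big\lfloor\frac{L^2}{36\varepsilon^2}\Big\rfloor,\qquad \alpha=m^{-1/2},\qquad K=\min\Big\{m,\Big\lfloor\frac{\Delta}{100\delta\varepsilon}\Big\rfloor\Big\},\qquad M=Km\ge cN .$$

The scaling $f\mapsto L\delta f(\cdot/(2\delta))$, applied also to $r$, preserves $\kappa$. It therefore suffices to construct $2$-Lipschitz functions with $|f|\le5K\alpha$, conditioned at scale $1/2$, on which the output is not $(1/2,\alpha/3)$-stationary.

The queries are divided into $M$ *phases*, grouped into $K$ *epochs* of $m$ consecutive phases. Phase $j$ has a coordinate $s_j$, and epoch $k$ has a coordinate $z_k$. Let $\beta=\alpha/(16m)$ and $0<b\le\beta$. We use scalar $C^{1,1}$ functions with the following properties.

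- $\zeta$ is fixed, with $\zeta(t)=t$ on $[-3,3]$, $0\le\zeta'\le1$ and $|\zeta|\le4$.
- $\gamma$ is fixed, with $0\le\gamma\le1$ and $|\gamma'|\le4$. It equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$.
- Each $\psi_j$ satisfies $\psi_j(t)=t$ on $[-b,b]$, $0\le\psi_j'\le1$ and $|\psi_j|\le\beta$, and $\psi_j'$ is $(1/b)$-Lipschitz.

To define $\Phi(s,z)$, start from $y=0$. For $k=K,\dots,1$, first perform $y\leftarrow y+\alpha\zeta(z_k)$. Then, for the phases $j$ of epoch $k$ in decreasing order, perform

$$y\leftarrow y+\gamma(z_k)\,\psi_j(s_j-y).\tag{5}$$

The final value of $y$ is $\Phi(s,z)$.

The hard function is $f(x)=\Phi(s(x),z(x))$. Its coordinates have the form

$$s_j(x)=u_j^\top x-\pi_j(x),\qquad z_k(x)=w_k^\top x-\varpi_k(x),\tag{6}$$

where all $u_j,w_k$ are orthonormal and all $\pi_j,\varpi_k$ are $\tau$-Lipschitz with $\tau=\alpha^2/24$.

**Lemma 2** (Absence of stationary points). *We have $0\le\partial\Phi/\partial s_j\le1$, and $\nabla\Phi$ is $(CM/b)$-Lipschitz. The function $f$ is $2$-Lipschitz with $|f|\le5K\alpha$. If $|z_k(x)|\le2$ for some $k$, then $x$ is not $(1/2,\alpha/3)$-stationary.*

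**Proof.** Let $\omega_j\in[0,1]$ be the value of $\gamma\psi_j'$ in step $j$ of (5), and put $\lambda_j=\omega_j\prod_{i<j}(1-\omega_i)$. Then $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. The chain rule gives

$$\frac{\partial\Phi}{\partial s_j}=\lambda_j,\qquad \frac{\partial\Phi}{\partial z_k}=\alpha\zeta'(z_k)\Big(1-\sum_{j\le km}\lambda_j\Big)+E_k,\qquad |E_k|\le4m\beta=\frac\alpha4 .\tag{7}$$

Since $K\alpha^2\le1$, the gradient of $\Phi$ has Euclidean norm at most $7/4$ and $\ell_1$-norm at most $3/\alpha$. The same holds for every intermediate $y$. Each step (5) multiplies the previous gradient by $1-\omega_j\in[0,1]$, so it adds at most $C/b$ to the Lipschitz constant of the gradient. Also $|\Phi|\le4K\alpha+M\beta\le5K\alpha$.

The terms $\pi_j,\varpi_k$ change a generalized gradient of $f$ by at most $3\tau/\alpha=\alpha/8$. Hence $f$ is $2$-Lipschitz.

Let $k$ be the first index with $|z_k(x)|\le2$. On $x+\frac12\mathbb B$ we have $|z_i|>1$ for $i<k$, and $|z_k|<3$. Thus $\lambda_j=0$ in all earlier epochs, and $\zeta'(z_k)=1$.

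Put $d=w_k+\alpha\sum_ju_j$, summed over epoch $k$, so that $\|d\|=\sqrt2$. By (7), every $g\in\partial_{1/2}f(x)$ satisfies $g^\top d\ge3\alpha/4-\sqrt2\,\alpha/8$. It follows that $\|g\|>\alpha/3$. ∎

For phase $j$ in epoch $k$, let $\Phi_j(y)$ be the result of the recursion that follows step $j$, started from $y$ and with $z_k=0$. It is $1$-Lipschitz in $y$. Apart from $y$, it depends only on $s_i,\psi_i$ for $i<j$ and on $z_l$ for $l<k$.

**Lemma 3** (Hiding). *Let phase $j$ belong to epoch $k$. Suppose that $|s_i|\le b/4$ for $i>j$, that $|z_l|\le b/4$ for $l\ge k$, and that $\psi_j'=1$ on $[s_j-b/2,s_j+b/2]$. Then $\Phi(s,z)=\Phi_j(\psi_j(s_j))$.*

**Proof.** We have $\gamma(z_l)=1$ for $l\ge k$. By downward induction, each step $i\ge j$ receives a value $|y|\le b/2$, and each step $i>j$ returns $s_i$. Step $j$ returns $y+\psi_j(s_j-y)=\psi_j(s_j)$. ∎

## 5. A Lower Bound under the Oracle Paradigm

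By Lemma 3, a phase can continue as long as $\psi_j$ has slope one around every queried argument. This can be arranged for $\log(1/b)$ queries.

**Lemma 4** (Slope one at all queries). *Let $b=2^{-J}\beta/8$. One can answer $J$ adaptively chosen arguments $t_i$ with values $\psi(t_i)$ in such a way that, at the end, some function $\psi$ with the properties listed in Section 4 takes these values and has slope one on every $[t_i-b,t_i+b]$.*

**Proof.** Put $t_0=0$ and $b_i=2^{-i}\beta/4$. After query $i$ we maintain a finite union of intervals $E$ that contains the $b_i$-neighborhoods of $t_0,\dots,t_i$. The answer is $\int_0^{t_i}1_E$. Initially $E=[-b_0,b_0]$. There are three cases for a new argument $t_i$.

- If it lies outside the convex hull of the earlier points, add its $b_i$-neighborhood to $E$.
- If it lies between consecutive earlier points at distance at most $2b_{i-1}$, no change is needed.
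- Otherwise, $E$ has measure at least $2b_{i-1}=4b_i$ in the gap containing $t_i$. Rearrange $E$ within this gap, keeping its measure, so that it covers all points of the gap within $b_i$ of $t_i$ or of an endpoint.

Earlier answers are preserved, and $E$ has measure at most $4b_0=\beta$. Let $\psi$ be the moving average of $\int_0^t1_E$ over windows of half-length $b=b_J/2$. ∎

**Theorem 2** (Lower bound for the Clarke oracle). *Assume (3), $\kappa\ge(L/\varepsilon)^C$ and $n\ge CN\log\kappa$. Every deterministic algorithm needs at least $cN\log\kappa$ calls in the worst case. This holds even if each call reveals both parts on a neighborhood of the query point.*

**Proof.** In the normalization of Section 4, take $J=\lfloor\frac12\log_2\kappa\rfloor$ and $r(x)=2\kappa\|x\|^2$. Then (2) holds. By Lemma 2, the gradient of $f$ will have Lipschitz constant at most $C2^Jm^{7/2}\le4\kappa$, so $r$ is a radius.

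Each phase has $J$ queries, and all $\pi_j,\varpi_k$ are zero. Choose $u_j$ at the start of phase $j$ and $w_k$ at the end of epoch $k$. Choose each orthogonal to all earlier queries and directions, and choose $w_K$ also orthogonal to the output. The dimension is large enough for this. During phase $j$, determine $\psi_j$ by applying Lemma 4 to the numbers $u_j^\top x$.

At a query of phase $j$, all coordinates chosen later vanish. By Lemma 3, $f=\Phi_j(\psi_j(s_j))$ nearby, and this germ is known when the query is made. Hence the answers are consistent with the final function. The output has $z_K=0$, so by Lemma 2 it is not stationary. The algorithm has failed after $MJ\ge cN\log\kappa$ calls. ∎

The hard functions are smooth and their radius is known in advance. So under the same assumptions with $\kappa=H\delta/L$, Theorem 2 also shows that the bound $O(N\log(H\delta/\varepsilon))$ of [9] is optimal for functions with $H$-Lipschitz gradient.

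## 6. A Lower Bound for the DC Oracle

With the DC oracle, a phase can last about $n$ times longer. The adversary pretends that $s_j=0$, chooses $s_j$ only after the phase, and conceals its gradient in kinks of the radius. The difficulty is that the values of the radius must be announced before these kinks are known. The following statement, proved in Appendix A, reserves room for them.

**Proposition 1** (Reserving kinks). *Let $n,T\ge2$ and $B\ge1$. There are a number $R\ge1$ and a strategy that answers $T$ adaptively chosen points $x_t$ by pairs $(\xi_t,a_t)\in\mathbb R\times\mathbb R^n$, with the following property.*

*After the last answer there is an orthogonal projection $P$ of rank at least $n/2$ such that, for every convex $\rho$ with $|\rho(x)-\rho(y)|\le B\|P(x-y)\|$, there is a function $q$ for which $q-\rho$ is convex and*

$$\big|q(x)-\tfrac12\|x\|^2\big|\le R^2,\qquad q(x_t)=\xi_t,\qquad q(x)\ge\xi_t+a_t^\top(x-x_t)+2\|P(x-x_t)\|.\tag{8}$$

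*One can take $R=4B$ if $T\le n/2$. In general one can take $\log R\le\log B+C(1+T/n)\log^2(nT)$.*

**Theorem 3** (Lower bound for the DC oracle). *Assume (3), $\kappa\ge n^C$ and $n\ge C(L/\varepsilon)^4\log(n\log\kappa)$. Every deterministic algorithm needs at least*

$$c\,nN\max\Big\{1,\ \frac{\log\kappa}{\log^2(n\log\kappa)}\Big\}$$

*calls to the DC oracle in the worst case.*

**Proof.** We may assume that no point is queried twice. Take $b=\beta/2$ and one fixed $\psi_j=\psi$, whose derivative is $1$ on $[-b,b]$ and falls linearly to $0$ at $\pm2b$. The assumptions give $M+K\le n/4$ and $1/b\le n^C$.

Each phase has $T\le n\log\kappa$ queries, where $T$ is fixed in Step 4. In each phase we run the strategy of Proposition 1 afresh, with $B=MT$.

*Step 1: the coordinates.* At the end of phase $j$, let $P$ be the projection of Proposition 1, and let $X$ be the set of all queries so far. The vectors in the range of $P$ that are orthogonal to all earlier directions form a space of dimension at least $n/4$.

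For a fixed $y$, a uniformly random unit vector $u$ in this space violates $|u^\top y|\le\tau\|Py\|$ with probability at most $2e^{-n\tau^2/8}$ [17]. By the assumption on $n$, we have $2(MT+1)^2e^{-n\tau^2/8}<1$. So some $u_j$ satisfies the inequality for all differences of points in $X$. The McShane extension [18]

$$\pi_j(x)=\min_{y\in X}\big\{u_j^\top y+\tau\|P(x-y)\|\big\}$$

then defines, through (6), a coordinate $s_j$ that vanishes on $X$. It satisfies $|s_j(x)-s_j(y)|\le2\|P(x-y)\|$.

Put $\sigma(x)=\tau\sum_{y\in X}\|P(x-y)\|$. The function $\sigma-\pi_j$ is a maximum of convex functions. Hence $\rho=2\sigma-\pi_j$ makes both $\rho\pm s_j$ convex, and $\rho$ satisfies the hypothesis of Proposition 1.

Let $q_j$ be the resulting function and put $\tilde q_j=q_j-\frac12\|\cdot\|^2$. Then $q_j+\lambda s_j$ is convex for $|\lambda|\le1$, and $|\tilde q_j|\le R^2$. Every $p\in\partial\tilde q_j(x)$ satisfies

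$$\tilde q_j(x+y)\ge\tilde q_j(x)+p^\top y-\tfrac12\|y\|^2 .\tag{9}$$

Taking $y=p$ shows that $\|p\|\le2R$.

At the end of epoch $k$, construct $w_k$ and $\varpi_k$ in the same way with $P=I$, and then average $\varpi_k$ over balls of radius $b/8$. For $k=K$, include the output in $X$. Then $|z_k|\le b/8$ on $X$, and $\nabla z_k$ is $n^C$-Lipschitz. By Lemma 2, the output is not stationary.

Within distance $b/12$ of a query of phase $j$ in epoch $k$, we now have $|s_i|<b/4$ for $i\ge j$ and $|z_l|<b/4$ for $l\ge k$. By Lemma 3, in that ball

$$f=\Phi_j(s_j),\qquad \partial\Phi/\partial s_i=0\quad\text{for } i>j .\tag{10}$$

*Step 2: the radius.* Before phase $j$, choose $\chi_j:\mathbb R^n\to[0,1]$ that vanishes near every earlier query and equals $1$ at distance at least $b/16$ from all of them. Averaging an indicator function twice over small balls gives such a function, with $\chi_j$ and $\nabla\chi_j$ both $n^C$-Lipschitz. Define

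$$r(x)=\frac H2\|x\|^2+\sum_{j=1}^M\chi_j(x)\tilde q_j(x),\qquad H=n^{C}R^2,$$

where the exponent is a sufficiently large absolute constant.

We claim that both $r\pm f$ are convex. Fix $x$ and a sign. Since $\Phi$ and the $z_k$ have Lipschitz gradients,

$$\pm f(x+y)\ge\text{affine}(y)+\sum_j\lambda_js_j(x+y)-n^C\|y\|^2,$$

with equality at $y=0$. Here $\lambda_j=\pm\partial\Phi/\partial s_j\in[-1,1]$ is evaluated at $x$. For each $j$ there are two cases.

- If $\chi_j=1$ near $x$, then $\lambda_js_j+\chi_j\tilde q_j+\frac12\|\cdot\|^2$ is convex near $x$.
- Otherwise $x$ is within $b/16$ of an earlier query, so $\lambda_j=0$ by (10). Multiplying (9) by $\chi_j\ge0$ bounds $\chi_j\tilde q_j$ from below by an affine function minus $n^CR^2\|y\|^2$, with equality at $y=0$.

For our choice of $H$, the continuous function $r\pm f$ therefore has a local affine minorant touching it at every point. Hence it is convex. The sum in $r$ is $n^CR^2$-Lipschitz, so the condition number is at most $n^CR^2$.

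*Step 3: the answers.* Let $f_j$ arise from $f$ by replacing with zero all coordinates not yet chosen at the start of phase $j$. Let $r_j$ arise from $r$ by keeping only the summands with index below $j$. Both functions are known during phase $j$, and the argument of Step 2 shows that $r_j\pm f_j$ are convex.

For a query $x$ of phase $j$, let $(\xi,a)$ be the pair supplied by Proposition 1. Put

$$\tilde\xi=\xi-\tfrac12\|x\|^2,\qquad p=\chi_j(x)(a-x)+\tilde\xi\,\nabla\chi_j(x).$$

The adversary answers

$$f(x)=f_j(x),\qquad r(x)=r_j(x)+\chi_j(x)\tilde\xi,\qquad \check g\in p+\partial(r_j+f_j)(x),\qquad -\hat g\in p+\partial(r_j-f_j)(x).$$

We check that these answers fit the final functions. Near $x$ all later cutoffs vanish, so $r=r_j+\chi_j\tilde q_j$.

By Lemma 3, $f_j=\Phi_j(0)$, so (10) gives $|f-f_j|\le|s_j|$ near $x$. If $\chi_j$ is not identically one near $x$, then (10) for an earlier query gives $f=f_j$ near $x$. Since $s_j(x)=0$, in both cases

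$$|f-f_j|(x+y)\le2\chi_j(x+y)\|Py\|\qquad\text{for small } y .$$

Together with (8), this yields

$$\big(\chi_j\tilde q_j-|f-f_j|\big)(x+y)\ge\chi_j(x+y)\big(\tilde\xi+(a-x)^\top y-\tfrac12\|y\|^2\big),$$

with equality at $y=0$. The right side has gradient $p$ there. Hence the announced values are correct, and $\check g$ and $-\hat g$ are Fréchet subgradients of $r+f$ and $r-f$. These functions are convex, so the vectors are subgradients.

*Step 4: the count.* We need $n^CR^2\le\kappa$. For $T=\lfloor n/2\rfloor$ this follows from $R=4MT$ and the assumption on $\kappa$.

The general bound on $R$ allows $T=\lfloor c\,n\log\kappa/\log^2(n\log\kappa)\rfloor$ whenever this number is at least $n$. We take this value in that case, and $\lfloor n/2\rfloor$ otherwise. The algorithm fails after $MT$ calls, which proves the theorem. ∎

## 7. Summary, Conclusions and Outlook

We have obtained the following results on finding $(\delta,\varepsilon)$-stationary points deterministically.

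- Values of the two parts suffice. The number of calls is linear in the dimension and logarithmic in the condition number, up to a further logarithm of $nL/\varepsilon$.
- With Clarke gradients of $f$, the complexity is $\Theta(N\log\kappa)$ in the range of Theorem 2.
- With the DC oracle, it is $nN\log\kappa$ up to a factor $O(\log^2(n\log\kappa))$ in the range of Theorem 3. There, arbitrary gradients of the two parts save at most this factor over values alone, whereas Clarke gradients of $f$ save essentially a factor $n$.

These statements count oracle calls in exact arithmetic. The value-based method uses differences over steps as short as $\delta(n\kappa L/\varepsilon)^{-O(n)}$, so the concern about rounding errors in [1] remains relevant.

Our hard instances are not piecewise linear, and the lower bounds do not apply to methods that inspect the evaluation procedure. We have not shown that they keep growing with $\Delta$ beyond the range (3). It is also open whether the squared logarithm in Theorem 3 can be removed.

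## Appendix A. Reserving Kinks by a Volume Argument

We use three classical facts about a convex body $A\subset\mathbb R^n$.

- Every half-space containing the centroid of $A$ contains at least $1/e$ of its volume [19].
- There is an ellipsoid inside $A$ whose dilate by $n$ about its center contains $A$ [20].
- If $V$ is a subspace of dimension $k$, then $\operatorname{vol}_k(P_VA)\operatorname{vol}_{n-k}(A\cap(y+V^\perp))\le\binom nk\operatorname{vol}(A)$ for all $y$, where $P_V$ is the orthogonal projection onto $V$ [21].

**Lemma A1** (Large convex subsets). *Let $A'\subset A$ be convex bodies.*

*(i) If $\operatorname{vol}A'\ge0.9\operatorname{vol}A$ and $a$ is the centroid of $A$, then $A'\supset a+\frac1{4n}(A-A)$.*

*(ii) For every $\Lambda>n^2$ there is a subspace $W$ with*

$$(A-A)\cap W\subset n\Lambda(A'-A'),\qquad \operatorname{codim}W\le\frac{\log(\operatorname{vol}A/\operatorname{vol}A')}{\log(\Lambda/n^2)} .$$

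**Proof.** (i) Let $w$ be the width of $A$ in a unit direction $u$. By the third fact with $k=1$, a slab of thickness $w/(4n)$ orthogonal to $u$ contains at most a quarter of the volume. Since $1/e-1/4>0.1$, the set $A'$ has a point $y$ with $u^\top y\ge u^\top a+w/(4n)$. Comparing support functions gives the claim.

(ii) After an affine change of coordinates, $\mathbb B\subset A\subset n\mathbb B$. Take an ellipsoid for $A'$ as in the second fact. Let $W$ be spanned by its semiaxes of length at least $1/\Lambda$. Then

$$(A-A)\cap W\subset2n\mathbb B\cap W\subset n\Lambda(A'-A').$$

Put $V=W^\perp$ and $k=\dim V$. The projection $P_VA'$ lies in a ball of radius $n/\Lambda$, while $P_VA$ contains a unit ball. Bound the sections of $A'$ parallel to $W$ by those of $A$, and apply the third fact. This gives $\operatorname{vol}A'\le(n^2/\Lambda)^k\operatorname{vol}A$. ∎

**Proof of Proposition 1.** We maintain *nodes* $t$. Each has a point $x_t$, a value $\xi_t$, a *birth body* $A_t$ with centroid $a_t$, and a *current body* $A_t'\subset A_t$. The *planes* of a node are the affine functions

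$$\ell_{t,a}(x)=\xi_t+a^\top(x-x_t),\qquad a\in A_t' .$$

Initially there is a *virtual* node at each point $x_t$ of the lattice $n^{-1/2}\mathbb Z^n$. It has $\xi_t=\frac12\|x_t\|^2$ and $A_t'=A_t=x_t+R\mathbb B$. Its planes satisfy

$$\ell_{t,a}(x)\le\tfrac12\|x\|^2-\tfrac12\|x-x_t\|^2+R\|x-x_t\|\le\tfrac12\|x\|^2+\tfrac12R^2 .\tag{A1}$$

Each query adds one *real* node. We will arrange that, at the end, the following hold for a subspace $W$ of dimension at least $n/2$.

(a) Every plane is at most $\xi_s$ at every queried point $x_s$, and at most $\frac12\|x\|^2+R^2$ everywhere.

(b) Every node satisfies $A_t'\supset a_t+(4B\,\mathbb B\cap W)$.

These properties suffice. Let $P$ project onto $W$, and take the supremum over all nodes

$$q(x)=\sup_t\big\{\xi_t+a_t^\top(x-x_t)+\rho(x)-\rho(x_t)+(B+2)\|P(x-x_t)\|\big\}.$$

Then $q-\rho$ is convex. Each term is at least $\xi_t+a_t^\top(x-x_t)+2\|P(x-x_t)\|$. By (b), it is at most $\max_{a\in A_t'}\ell_{t,a}(x)$. The nearest lattice point gives $q(x)\ge\frac12\|x\|^2-\frac18$. Now (8) follows from (a).

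*The case $T\le n/2$.* Take $R=4B$, and answer $\xi_t=\frac12\|x_t\|^2+\frac12R^2$ and $a_t=x_t$. Let $W$ be the orthogonal complement of the queries, and give each real node the set $A_t'=x_t+(R\mathbb B\cap W)$. Properties (a) and (b) follow directly, using (A1) for the virtual nodes.

*The general strategy.* Put $\theta=1/(10T)$. Given a query $x$, let $m_t$ be the largest number such that

$$\operatorname{vol}\{a\in A_t':\ell_{t,a}(x)\ge m_t\}\ge\theta\operatorname{vol}A_t .$$

By (A1), the maximum $\xi=\max_tm_t$ is attained at some node $s$. Create a child of $s$ with point $x$ and value $\xi$. Its birth body and initial current body are

$$\{a\in A_s':\ell_{s,a}(x)\ge\xi\}.$$

Answer with $\xi$ and the centroid of this body. Then remove from every old current body all $a$ with $\ell_{t,a}(x)>\xi$.

Each plane of the child lies below the former plane of $s$ with the same gradient. So (a) is preserved.

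Each query removes at most $\theta\operatorname{vol}A_t$ from $A_t'$. Hence $\operatorname{vol}A_t'\ge0.9\operatorname{vol}A_t$ at all times, and Lemma A1(i) gives

$$A_t'\supset a_t+\tfrac1{4n}(A_t-A_t).\tag{A2}$$

Moreover, the birth body of a child is contained in that of its parent and has at least a fraction $\theta$ of its volume.

*A common subspace.* Partition the forest of real nodes into heavy paths [22], by continuing from each node to a child with the most descendants. The real ancestors of any node, including the node itself, meet at most $\ell=1+\log_2T$ of these paths.

Put $\Lambda=n^2(10T)^{2T/n}$. For a path with $k$ nodes, consider the birth body of the parent of its first node and the birth body of its last node. Their volume ratio is at most $(10T)^k$. Lemma A1(ii) therefore supplies a subspace of codimension at most $kn/(2T)$. The intersection $W$ of these subspaces has codimension at most $n/2$.

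Birth bodies are nested along each path, and virtual nodes have $A_t-A_t=2R\mathbb B$. Passing through at most $\ell$ paths, we obtain for every node

$$A_t-A_t\supset(n\Lambda)^{-\ell}\,(2R\mathbb B\cap W).$$

With (A2), this proves (b) for $R=8nB(n\Lambda)^\ell$, which satisfies the stated bound. ∎
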